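# Order and Growth Rate of Near-Minimal Destabilizing LTI Feedback Without an Exact Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small gain theorem identifies the least gain at which feedback can destabilize a stable plant. An attack exceeding this gain by a factor $1+\epsilon$ needs only a few states and produces growth at a rate of order $\epsilon$, but it is tuned to an exact model. We determine what is lost when one linear time-invariant attack must serve, up to its scalar gain, for a family of strictly proper plants. Let $d$ be the larger of the numbers of inputs and outputs. Suppose that the model has a single simple, nondegenerate peak at a nonzero frequency, and a small error $\eta$ in a weighted $H_\infty$ norm on a shifted half plane. For small $\epsilon$, the number of states required, plus one, is of order $\Lambda=(1+\eta/\sqrt\epsilon)^{2d-1}$. The best growth rate that can be guaranteed with any number of states is of order $\epsilon/\Lambda$. If only a stability margin and a sufficiently loose roll-off bound are known, these orders become $\epsilon^{1/2-d}$ and $\epsilon^{d+1/2}$. One explicit attack attains both optima and destabilizes every nonlinear system whose linearization belongs to the family.

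## I. INTRODUCTION

A stable plant $G$ tolerates all stable feedback of norm less than $1/\|G\|_{H_\infty}$, and the classical proof that this margin is exact constructs a perturbation attaining it [2]. Rai et al. [3] treated destabilizing perturbations as attacks on networked systems. Glenn and Reid [1] showed that a minimal attack can leave a nonlinear system stable, whereas multiplying it by $1+\epsilon$ guarantees instability for small $\epsilon>0$. Their argument moves a pole to the right by an amount of order $\epsilon$. Their construction uses the peak frequency of $G$ and its singular vectors there, and they name incomplete information as a direction for further work.

We ask whether an attacker who lacks this information can still operate at $1+\epsilon$ times the minimal gain. If so, how many states does the attack need, and how fast can the instability be?

The closest constructions we know concern one known system. Patartics, Seiler and Vanek [4] interpolate worst-case perturbations at several prescribed frequencies, and Hara et al. [5] optimize the phase change rate of a perturbation at a given frequency. Model uncertainty has been studied for stealthy injection attacks [6], [7], where the constraint is detectability. We know of no earlier bounds on the order or growth rate of a small-gain attack common to a family of plants.

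We prove the following for linear time-invariant (LTI) attacks on strictly proper $p\times m$ plants, with $d=\max(m,p)$ and $\epsilon$ small.

- Suppose the model has a regular peak and a small error $\eta$, as defined in Section II, and put $\Lambda=(1+\eta/\sqrt\epsilon)^{2d-1}$. For a suitable distribution of plants consistent with the model, an attack of order $n$ succeeds with probability $O((n+1)/\Lambda)$. No attack of any order guarantees a growth rate above $O(\epsilon/\Lambda)$ (Theorem 1).
- One bank of lossless resonators matches both bounds (Theorems 2 and 3). Thus bounded order and a rate of order $\epsilon$ each survive exactly when $\eta=O(\sqrt\epsilon)$.
- Given only a stability margin and a sufficiently loose roll-off bound, the optimal orders are $\epsilon^{1/2-d}$ states and rate $\epsilon^{d+1/2}$. Here the plants may have any order and any peak structure (Theorem 3).

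The use of lossless loads to expose a failure of passivity is classical; see, for example, [8]. Heins's universal Blaschke product [9] is a qualitative, infinite-order antecedent of a single all-pass function that serves many interpolation problems.

## II. PROBLEM FORMULATION

As in [1], consider an *exposed system*
$$\dot x=f(x,w),\qquad r=g(x),\tag{1}$$
where the attacker reads $r\in\mathbb R^p$ and injects $w\in\mathbb R^m$. The maps $f,g$ are $C^1$ and vanish at the origin. The linearization $(\mathsf A,\mathsf B,\mathsf C)$ has $\mathsf A$ Hurwitz and transfer function $G(s)=\mathsf C(sI-\mathsf A)^{-1}\mathsf B\not\equiv0$.

We call a transfer function *stable* if it is real, rational and proper with all poles in $\operatorname{Re}s<0$. Its *order* is its McMillan degree. Vector norms are Euclidean and matrix norms are spectral. We write $\sigma_2$ for the second singular value, taken to be zero if there is none.

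For a stable attack $k\Delta$, the eigenvalues of the linearized loop in $\operatorname{Re}s\ge0$ are the solutions there of
$$\det(I-k\Delta(s)G(s))=0.\tag{2}$$
We call them closed-loop poles. The closed-loop spectrum is symmetric about the real axis, is continuous in $k$, and lies in $\operatorname{Re}s<0$ at $k=0$. Hence, if some pole has real part at least $\alpha\ge0$, then *lowering the gain* if necessary produces a pole $\alpha+j\omega$ with $\omega\ge0$.

**Definition 1.** An *attack shape* is a stable $m\times p$ function $\Delta$ with $\|\Delta\|_{H_\infty}\le1$. Let $\alpha_\epsilon(G,\Delta)$ be the largest real part of a closed-loop pole at $k=(1+\epsilon)/\|G\|_{H_\infty}$, or zero if there is none in $\operatorname{Re}s\geq0$. For a family $\mathcal F$ of plants, define
$$N(\mathcal F,\epsilon)=\min\{\text{order of }\Delta:\ \alpha_\epsilon(G,\Delta)>0\text{ for all }G\in\mathcal F\},$$
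$$R(\mathcal F,\epsilon)=\sup_\Delta\inf_{G\in\mathcal F}\alpha_\epsilon(G,\Delta).$$
The supremum runs over shapes of all orders.

To describe the attacker's knowledge, fix $a>0$ and set
$$\|G\|_a=\sup_{\operatorname{Re}s>-a}(1+|s|)\,\|G(s)\|.$$
Bounds beyond the stability boundary are standard prior information in $H_\infty$ identification [10]. They exclude arbitrarily narrow resonances. We consider two families of stable $p\times m$ plants:
$$\mathcal B_\eta=\{G:\|G-G_0\|_a\le\eta\},\qquad \mathcal F_L=\{G\not\equiv0:\|G\|_a\le L\|G\|_{H_\infty}\}.$$
The first describes an approximate model $G_0$. The second involves no model.

**Definition 2.** A model with $\|G_0\|_a<\infty$, normalized by $\|G_0\|_{H_\infty}=1$, has a *regular peak* if

1. $\|G_0(j\omega)\|=1$ only at $\omega=\pm\omega_0$, where $\omega_0>0$;
2. $\sigma_2(G_0(j\omega_0))<1$;
3. $\omega\mapsto\|G_0(j\omega)\|$ has negative second derivative at $\omega_0$.

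The letters $c,C$ denote positive constants whose values may change. We write $X\asymp Y$ if $cY\le X\le CY$.

## III. DESTABILIZATION ANALYSIS

We first bound what any shape can achieve. In this section $G_0$ has a regular peak, constants depend only on $a$ and $G_0$, and $\eta\ge0$ and $\epsilon>0$ are sufficiently small. Transposing both $G$ and $\Delta$ preserves the problem, so we assume $m=d$.

Near $j\omega_0$, the largest singular value $\sigma(s)$ of $G_0(s)$ is simple. Choose smooth unit vectors with $G_0(s)v(s)=\sigma(s)u(s)$, and denote their values at $j\omega_0$ by $u_0,v_0$.

Let $\chi$ be a real polynomial of degree at most three divided by $(s+2a)^3$, chosen by Hermite interpolation so that $\chi(j\omega_0)=j$ and $\chi'(j\omega_0)=0$. For a unitary $d\times d$ matrix $V=V_1+jV_2$, with $V_1,V_2$ real, define the *test plants*
$$G_{V,\tau}(s)=G_0(\tau s)W_V(\tau s),\qquad W_V=V_1+\chi V_2.$$
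The parameters range over
$$\|V-I\|\le c_0\eta,\qquad|\tau-1|\le c_0\eta.\tag{3}$$
They rotate the critical input direction and move the peak frequency.

**Lemma 1.** *For a sufficiently small constant $c_0$, each test plant belongs to $\mathcal B_\eta$ and has $H_\infty$ norm one. If a shape $\Delta$ and a gain $0\le k\le1+\epsilon$ give it a closed-loop pole $s$ with $\operatorname{Re}s\ge0$ and $\operatorname{Im}s\ge0$, then*
$$\operatorname{Re}s\le C\epsilon,\qquad|\tau s-j\omega_0|\le C\sqrt\epsilon,\tag{4}$$
$$|1-v(\tau s)^*V\Delta(s)u(\tau s)|\le C\epsilon.\tag{5}$$

*Proof.* On a half plane slightly larger than $\operatorname{Re}s>-a$, we have $\|W_V-I\|\le C\|V-I\|$ and $\|(G_0W_V)'(s)\|\le C(1+|s|)^{-2}$. Therefore $\|G_{V,\tau}-G_0\|_a\le Cc_0\eta\le\eta$.

Next, in the closed first quadrant,
$$\|G_0(s)\|\le1-c\min\{1,\ \operatorname{Re}s+|s-j\omega_0|^2\}.\tag{6}$$
Away from $j\omega_0$, this follows from the maximum principle and $G_0(\infty)=0$. At $j\omega_0$, the derivative of $\sigma$ in the real direction is $\operatorname{Re}u_0^*G_0'(j\omega_0)v_0$. It is negative by Hopf's lemma, applied to the nonconstant harmonic function $\operatorname{Re}u_0^*G_0v_0\le1$. Together with the negative second derivative along the axis, this proves (6) near $j\omega_0$.

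In the same quadrant,
$$\|W_V(s)-V\|\le C\eta\min\{1,|s-j\omega_0|^2\}.\tag{7}$$
For small $\eta$, the product $G_0W_V$ therefore satisfies (6) with a smaller $c$. Its norm at $j\omega_0$ is one, so $\|G_{V,\tau}\|_{H_\infty}=1$. A pole requires $k\|G_{V,\tau}(s)\|\ge1$, which gives $k\ge1$ and (4).

To prove (5), let $w$ be a unit null vector in (2). Evaluate $G_0,u,v,\sigma$ at $\tau s$, and put $X=V\Delta(s)$, which is a contraction. By (4) and (7),
$$Vw=XG_0Vw+O(\epsilon).$$
Choose the phase of $w$ so that $Vw=\lambda v+\xi$, with $\lambda\ge0$ and $\xi\perp v$. Then
$$1-C\epsilon\le|G_0Vw|^2\le\sigma^2\lambda^2+(1-c)|\xi|^2.$$
Since $\lambda^2+|\xi|^2=1$ and $\sigma\le1$, we obtain $|\xi|^2=O(\epsilon)$ and $\lambda,\sigma=1+O(\epsilon)$. The vector $\xi'=G_0\xi$ is orthogonal to $u$, and
$$v+\xi=X(u+\xi')+O(\epsilon).\tag{8}$$
Expanding the square and using (8) and $\|X\|\le1$ gives $|X^*(v+\xi)-(u+\xi')|^2=O(\epsilon)$. Hence $X^*v-u=O(\sqrt\epsilon)$, and
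$$v^*X\xi'=(X^*v-u)^*\xi'=O(\epsilon).$$
Multiplying (8) by $v^*$ now gives (5). ∎

**Theorem 1.** *Let $G_0$ have a regular peak, and put $\Lambda=(1+\eta/\sqrt\epsilon)^{2d-1}$. Draw $V$ and $\tau$ independently and uniformly from (3), using Haar measure for $V$. For all sufficiently small $\eta,\epsilon$, every shape $\Delta$ of order $n$, and every $\alpha>0$,*
$$\Pr\{\text{some }k\in[0,1+\epsilon]\text{ gives a pole with }\operatorname{Re}s\ge0\}\le\frac{C(n+1)}{\Lambda},\tag{9}$$
$$\Pr\{\text{some }k\in[0,1+\epsilon]\text{ gives a pole with }\operatorname{Re}s\ge\alpha\}\le\frac{C\epsilon}{\alpha\Lambda}.\tag{10}$$

*Proof.* By (4), the event in (10) is empty unless $\alpha\le C\epsilon$, which we now assume. Both bounds are then trivial for $\eta\le\sqrt\epsilon$, so let $\eta>\sqrt\epsilon$.

For any fixed unit vector $\xi$, the density of $V^*\xi$ on the unit sphere of $\mathbb C^d$ is at most $C\eta^{1-2d}$. Indeed, the ball in (3) has Haar measure at least $c\eta^{d^2}$. Each fiber of $V\mapsto V^*\xi$ is a coset of $U(d-1)$, and it meets the ball in a set of fiber measure at most $C\eta^{(d-1)^2}$.

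*Proof of (9).* Lower the gain to obtain a pole $j\omega$. By (4) and (5), the curve
$$\Gamma(\omega)=(\omega,\Delta(j\omega)u_0)\in\mathbb R\times\mathbb C^d$$
passes within $C\sqrt\epsilon$ of the random point $Z=(\omega_0/\tau,V^*v_0)$. This happens inside a fixed open cube of side $C\eta$. Divide that cube into cubes of side $\sqrt\epsilon$, using $O(\eta/\sqrt\epsilon)$ hyperplanes including its faces.

We use the standard count of cubes along an algebraic curve (compare [11]). Every real coordinate of $\Gamma$ is rational of degree at most $2n+1$. Each hyperplane therefore either contains the curve or meets it at no more than $2n+1$ parameter values. Between consecutive such values, the curve stays in one closed cell of the arrangement. Its part inside the large cube is thus covered by $O((n+1)\eta/\sqrt\epsilon)$ small cubes.

The probability that $Z$ lies within $C\sqrt\epsilon$ of a given small cube is $O((\sqrt\epsilon/\eta)^{2d})$. Summing gives (9).

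*Proof of (10).* Condition on $\tau$, and lower the gain to obtain a pole $s$ with $\operatorname{Re}s=\alpha$. By (4), it lies on a fixed vertical segment of length $C\sqrt\epsilon$. Choose $O(\sqrt\epsilon/\alpha)$ points $s_i$ on this segment so that every point of it is within $\alpha/2$ of one of them.

The function $\varphi(\zeta)=1-v(\tau s)^*V\Delta(\zeta)u(\tau s)$ is holomorphic with nonnegative real part in the right half plane. For the point $s_i$ nearest to $s$, the Schwarz–Pick inequality gives
$$|\varphi(s_i)-\varphi(s)|\le\frac{|s_i-s|}{|s_i+\bar s|}\,|\varphi(s_i)+\overline{\varphi(s)}|\le\tfrac14\big(|\varphi(s_i)|+|\varphi(s)|\big).$$
Thus $|\varphi(s_i)|\le C\epsilon$ by (5). Since $u,v$ are smooth and $|s_i-s|\le C\epsilon$,
$$|1-v(\tau s_i)^*V\Delta(s_i)u(\tau s_i)|\le C\epsilon.\tag{11}$$

For fixed $i$, only $V$ is random in (11). For a unit vector $b\in\mathbb C^d$, the unit vectors $\xi$ with $|1-\xi^*b|\le t$ have surface measure $O(t^d)$ [12, Prop. 5.1.4]. The same holds for $|b|\le1$, since the set is empty unless $|b|\ge1-t$. Each event (11) therefore has probability $O(\epsilon^d\eta^{1-2d})$. Summing over $i$ gives (10). ∎

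**Remark 1.** These bounds apply even when the attacker knows $\|G\|_{H_\infty}$ and may try every smaller gain. By Fubini's theorem, they also apply to randomly chosen shapes, with $n$ an upper bound on the order.

## IV. UNIVERSAL FEEDBACK ATTACKS

### A. Construction

We build a $d\times d$ all-pass function from resonators that visit every direction, to a prescribed accuracy, in each frequency window of width comparable to $\sqrt\epsilon$. Making the resonators arbitrarily weak would decouple them, but would also make the instability arbitrarily slow. We keep their strength comparable to their spacing and control their interaction by cancellation.

Fix a center frequency $\omega_c\ge0$ and a radius $\rho\ge\sqrt\epsilon$. Two constants $0<\theta\le1/(2d+2)$ and $0<\mu_0<1$ will be chosen later. Put
$$\mu=\mu_0\sqrt\epsilon/\rho,\qquad J=\lceil1/\mu\rceil.$$

First choose a $K$-periodic sequence $(P_l)_{l\in\mathbb Z}$ of rank-one orthogonal projections on $\mathbb C^d$ that comes within $\mu$ of every such projection and satisfies
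$$K\le C_d\,\mu^{2-2d},\qquad\|P_{l+1}-P_l\|\le3\mu,\qquad P_{-l}=\overline{P_l}.\tag{12}$$
To obtain it, note that these projections form a compact connected manifold of dimension $2d-2$. Take a $\mu$-net of size $O(\mu^{2-2d})$ containing a real projection $P_0$, and join points at distance at most $3\mu$. The resulting graph is connected. Traversing a spanning tree gives a closed walk $P_0,\dots,P_{K/2}=P_0$ through the net. Extend it by conjugation and periodicity. For $d=1$, take $P_l=1$ and $K=2$.

Next fix distinct $t_0,\dots,t_d\in(0,\pi/2)$, depending only on $d$, and define
$$\kappa(\zeta)=\sum_{i=0}^d\Big(\frac1{\zeta-jt_i}+\frac1{\zeta+jt_i}-\frac2\zeta\Big)=-\sum_{i=0}^d\frac{2t_i^2}{\zeta(\zeta^2+t_i^2)},$$
$$F(\zeta)=\coth(\zeta)I+\theta\sum_{l\in\mathbb Z}\kappa(\zeta-j\pi l)P_l.$$
The cubic decay of $\kappa$ is the cancellation we need. Since $F$ has period $j\pi K$, we can write $F(\zeta)=\Phi(e^{-2\zeta/K})$. The attack is
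$$S(s)=\Theta(\beta(s)^J),\qquad\Theta=(I+\rho\Phi)^{-1}(I-\rho\Phi),\qquad\beta(s)=\frac{(s-\rho)^2+\omega_c^2}{(s+\rho)^2+\omega_c^2}.\tag{13}$$

**Lemma 2.** *The function $S$ is stable and all-pass. Its order is at most $(6d+4)KJ=O(\mu^{1-2d})$.*

*Proof.* The function $F$ is meromorphic and tends uniformly to $\pm I$ as $\operatorname{Re}\zeta\to\pm\infty$. Hence $\Phi$ is rational, and it has real coefficients by (12).

The poles of $F$ are simple and imaginary. Their residues are $I-(2d+2)\theta P_l$ at $j\pi l$ and $\theta P_l$ at $j(\pi l\pm t_i)$. Adding their ranks over a period bounds the degree of $\Phi$ by $(3d+2)K$.

All these residues are positive semidefinite. Since $\operatorname{Re}\coth\zeta=\sum_l\operatorname{Re}(\zeta-j\pi l)^{-1}$, the Hermitian part of $F$ is positive semidefinite for $\operatorname{Re}\zeta>0$ and vanishes on the axis away from the poles. Thus $\Theta$ is contractive in the unit disk, has no poles in its closure, and is unitary on the circle. Its degree equals that of $\Phi$. Composing with the stable scalar all-pass function $\beta^J$, of degree $2J$, proves the claim. ∎

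### B. Location of the Unstable Pole

We use the following resolvent estimate of Davies and Simon [13]. If $X$ is a $d\times d$ matrix, $|\lambda|\ge\|X\|$, and $\lambda\notin\operatorname{spec}X$, then
$$\|(\lambda I-X)^{-1}\|\le\frac{\cot(\pi/(4d))}{\operatorname{dist}(\lambda,\operatorname{spec}X)}.\tag{14}$$

**Theorem 2.** *Given $d$ and $Q\ge2$, there are $\theta,\mu_0,c_*>0$ for which the following holds whenever $0<\sqrt\epsilon\le\rho\le Q$. Let $M$ be a stable $d\times d$ function with $\|M\|_{H_\infty}=1$ and $\|M(s)\|\le Q$ on $\operatorname{Re}s>-1/Q$. Suppose that $M_*=M(j\omega_*)$ maps a unit vector $v$ to a unit vector $u$, where*
$$|\omega_*-\omega_c|\le\rho,\qquad|u-v|\le\rho.$$
*Suppose also that either $\rho\ge1$ or $\sigma_2(M_*)\le1-1/Q$. Then, for every $\delta\in[\epsilon,c_*\rho]$, the function $\det(I-(1+\delta)SM)$ has a zero with*
$$\operatorname{Re}s\ge c_*\,\delta\,(\sqrt\epsilon/\rho)^{2d-1}.$$

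*Proof.* Here $c,C$ and all implied constants depend only on $d,Q$. In particular, they do not depend on $\theta$. We choose $\theta$ small first, and then $\mu_0$ and $c_*$. The quantity $\nu=\mu+\delta/\rho\le\mu_0+c_*$ can therefore be taken as small as needed.

*Step 1: a local frequency variable.* Let $\psi=-\frac12\log\beta$ on the strip $|\operatorname{Re}s|<\rho$. Its real part has the sign of $\operatorname{Re}s$, and
$$\psi'(s)=\sum_\pm\frac{\rho}{\rho^2-(s\mp j\omega_c)^2}.$$
Thus $|\psi'|\le3/\rho$ on $|\operatorname{Re}s|\le\rho/2$, while $\psi'(j\omega_*)\ge1/(2\rho)$.

After rescaling by $\rho$, the inverse function theorem shows that $\zeta=KJ\psi(s)$ has a holomorphic inverse $s(\zeta)$ on a disk of radius $cKJ$ about $\zeta_*=KJ\psi(j\omega_*)\in j\mathbb R$, with $|s'(\zeta)|\le C\rho/(KJ)$. For small $\mu_0$, this disk contains $|\zeta-\zeta_*|\le2\pi K$. There the two derivative bounds give
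$$|s(\zeta)-j\omega_*|\le C\rho\mu,\qquad\rho\,|\operatorname{Re}\zeta|\asymp KJ\,|\operatorname{Re}s(\zeta)|,\tag{15}$$
and the two real parts have the same sign. Since $e^{-2\zeta/K}=\beta(s)^J$, for $\operatorname{Re}\zeta>0$ the relation $w=S(s(\zeta))r$ is equivalent to
$$w-r+\rho F(\zeta)(w+r)=0.\tag{16}$$

*Step 2: choosing a resonator offset.* Define
$$T_*(z)=I-M_*+\rho\coth(z)(I+M_*).$$
Then
$$T_*(jt_i)=(1+j\rho\cot t_i)(\lambda_iI-M_*),\qquad\lambda_i=\frac{1-j\rho\cot t_i}{1+j\rho\cot t_i}.$$
The $d+1$ points $\lambda_i$ lie on the unit circle at mutual distances at least $c\rho$. One of them is therefore at distance at least $c\rho/2$ from all $d$ eigenvalues of $M_*$. Call the corresponding offset $t$. By (14), $\|T_*(jt)^{-1}\|\le C/\rho$.

Let $h(z)=\sum_{i\in\mathbb Z}\kappa(z-j\pi i)$ and $\gamma=1/h$. Near $jt$, the function $\gamma$ is holomorphic and is imaginary on the axis, with $\gamma(jt)=0$ and $\gamma'(jt)=1$. Also $\|T_*'\|\le C\rho$ there. Hence there is a constant $c_1$ such that the disk $D=\{|z-jt|\le2c_1\}$ lies in $0<\operatorname{Im}z<\pi/2$ and
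$$\|T_*(z)^{-1}\|\le C/\rho,\qquad|\gamma'(z)-1|\le\tfrac14\qquad(z\in D).\tag{17}$$

*Step 3: the ideal direction.* Put
$$b(z)=T_*(z)v/\rho=(v-u)/\rho+\coth(z)(u+v).$$
By (17) and $|u-v|\le\rho$, we have $|b(z)|\asymp1$ on $D$. For imaginary $z$, the number $b(z)^*(u+v)$ is imaginary because $|u|=|v|$. Therefore
$$\gamma(z)+\theta\,\frac{b(z)^*(u+v)}{|b(z)|^2}$$
is imaginary on the segment from $j(t-c_1)$ to $j(t+c_1)$. For small $\theta$, its imaginary part has opposite signs at the endpoints. It thus vanishes at some point $z_*$ of the segment. Define
$$q_*=\frac{b(z_*)}{|b(z_*)|},\qquad w_*(z)=\rho T_*(z)^{-1}q_*,\qquad\varphi_*(z)=\gamma(z)+\theta q_*^*(I+M_*)w_*(z).$$
Then $w_*(z_*)=v/|b(z_*)|$ and $\varphi_*(z_*)=0$. Moreover, $w_*$ and $w_*'=-T_*^{-1}T_*'w_*$ are bounded on $D$. For small $\theta$ we obtain $|\varphi_*'-1|\le1/2$, and so
$$|\varphi_*(z)|\ge\tfrac12|z-z_*|\qquad(z\in D).\tag{18}$$

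*Step 4: an available direction.* By periodicity, there is an index $l$ with $|j\pi l-\zeta_*|\le\pi K$ and $\|P_l-q_*q_*^*\|\le\mu$. Write $P_l=qq^*$ with $|q-q_*|\le2\mu$. On $D$,
$$F(j\pi l+z)=\theta h(z)qq^*+E(z),$$
$$E(z)=\coth(z)I+\theta\sum_{i\ne0}\kappa(z-j\pi i)(P_{l+i}-P_l).$$
In this sum $\kappa$ and its derivative are $O(|i|^{-3})$, while $\|P_{l+i}-P_l\|\le3\mu|i|$. Consequently $E$ is holomorphic on $D$, is skew-Hermitian on the axis, and satisfies
$$\|E(z)-\coth(z)I\|\le C\mu,\qquad\|E'(z)\|\le C.\tag{19}$$

Now set
$$H(z)=(1+\delta)M(s(j\pi l+z)),\qquad T=I-H+\rho E(I+H).$$
Cauchy's estimates for $M$, together with (15) and (19), show that $H-M_*$ and $T-T_*$ are $O(\rho\nu)$. By (17), $T$ is invertible on $D$ for small $\nu$. The holomorphic functions
$$w(z)=\rho T(z)^{-1}q,\qquad\varphi(z)=\gamma(z)+\theta q^*(I+H(z))w(z)$$
then differ from $w_*$ and $\varphi_*$ by $O(\nu)$. By (18) and Rouché's theorem, $\varphi$ has a zero $z_1=z_*+O(\nu)$.

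Write $s(j\pi l+z_1)=\alpha+j\omega_1$, and put $w=w(z_1)$, $r=H(z_1)w$ and $e=w+r$. We have
$$w-r+\rho E(z_1)e=\rho q,\qquad\theta q^*e=-\gamma(z_1).\tag{20}$$
The vector $\xi=w-w_*(z_*)$ is $O(\nu)$, so $|w|\asymp1$.

*Step 5: the power supplied by the plant.* Let $w_\perp$ be the component of $w$, equivalently of $\xi$, orthogonal to $v$. We claim that
$$|w_\perp|\le C\rho\nu.\tag{21}$$
This is immediate if $\rho\ge1$. Otherwise, observe that
$$T_*(z_*)\xi=\rho(q-q_*)+(T_*(z_*)-T(z_1))w=O(\rho\nu).$$
Since $T_*(z_*)=I-M_*+O(\rho)$, $\xi=O(\nu)$ and $|(I-M_*)v|\le\rho$, it follows that $(I-M_*)w_\perp=O(\rho\nu)$. But $|M_*w_\perp|\le(1-1/Q)|w_\perp|$, which proves (21).

The function $(\omega,y)\mapsto|y|^2-|M(j\omega)y|^2$ is nonnegative and has bounded second derivatives for bounded $y$. It vanishes at $(\omega_*,w-w_\perp)$, so its gradient vanishes there too. By (15) and (21), its value at $(\omega_1,w)$ is at most
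$$C(\rho\nu)^2=C(\mu_0\sqrt\epsilon+\delta)^2\le2C(\mu_0^2+\delta)\delta.$$
Moving from $j\omega_1$ to $\alpha+j\omega_1$ changes $M$ by $O(|\alpha|)$. For small $\mu_0$ and $c_*$, the factor $1+\delta$ in $H$ therefore yields
$$|r|^2-|w|^2\ge c\delta-C|\alpha|.\tag{22}$$

*Step 6: the growth rate.* Multiplying the first equation of (20) by $e^*$ and taking real parts gives
$$|r|^2-|w|^2=\rho\Big(\operatorname{Re}e^*E(z_1)e+\frac{\operatorname{Re}\gamma(z_1)}\theta\Big).$$
By (19) and skew-Hermitian symmetry on the axis, the first term in parentheses has modulus at most $C|\operatorname{Re}z_1|$. By (17), $\operatorname{Re}\gamma(z_1)$ equals $\operatorname{Re}z_1$ times a number in $[3/4,5/4]$. For small $\theta$ the second term dominates, and (15) gives
$$|r|^2-|w|^2=A\alpha\quad\text{for some }A\asymp KJ/\theta.$$
For small $\mu_0$, the number $A$ exceeds the constant $C$ in (22). That inequality then excludes $\alpha\le0$ and gives $\alpha\ge c\theta\delta/(KJ)$.

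In particular $\operatorname{Re}z_1>0$, so $\gamma(z_1)\ne0$ and $q=-\theta h(z_1)qq^*e$. Substituting this into (20) gives (16). Hence $w=(1+\delta)SMw$ at $\alpha+j\omega_1$. Finally, $KJ\le C\mu^{1-2d}$ gives the stated rate after decreasing $c_*$. ∎

### C. Optimal Order and Growth Rate

**Theorem 3.** *Consider either of the following cases.*

*(a) $\mathcal F=\mathcal B_\eta$, where $G_0$ has a regular peak and $\eta\ge0$ is sufficiently small. Put $\Lambda=(1+\eta/\sqrt\epsilon)^{2d-1}$.*

*(b) $\mathcal F=\mathcal F_L$, where $L>L_0:=\|4as/(s+2a)^2\|_a$. Put $\Lambda=\epsilon^{1/2-d}$.*

*Then, for all sufficiently small $\epsilon>0$,*
$$1+N(\mathcal F,\epsilon)\asymp\Lambda,\qquad R(\mathcal F,\epsilon)\asymp\epsilon/\Lambda.$$
*One shape $\Delta$ of order at most $C\Lambda$ satisfies $\alpha_\delta(G,\Delta)\ge c\delta/\Lambda$ for every $G\in\mathcal F$. This holds for $\epsilon\le\delta\le c(\eta+\sqrt\epsilon)$ in case (a) and for $\epsilon\le\delta\le c$ in case (b). The constants and smallness thresholds depend only on $a,G_0$ in (a), and on $a,L,d$ in (b).*

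*Proof.* We begin with the bounds valid for all shapes. In case (a), a shape that succeeds on the whole family makes the probability in (9) equal to one. A shape that guarantees rate $\alpha$ does the same in (10). Hence $1+N\ge c\Lambda$ and $R\le C\epsilon/\Lambda$.

In case (b), let $G_0$ have $(1,1)$ entry $4as/(s+2a)^2$ and all other entries zero. It has a regular peak at $\omega_0=2a$. Since $L>L_0$, the family $\mathcal F_L$ contains $\mathcal B_\eta$ for some fixed $\eta>0$, and the same bounds follow.

For the construction, pad $G$ with zeros to size $d\times d$. The upper left $m\times p$ block of a shape for the padded plant is a shape for $G$. It has no larger order and gives the same determinant (2). We may therefore assume $m=p=d$.

In case (b), apply Theorem 2 with
$$M=G/\|G\|_{H_\infty},\qquad\omega_c=0,\qquad\rho=Q=\max\{2,L,1/a\}.$$
Every peak frequency satisfies $|\omega_*|\le L$, and $|u-v|\le2$ is automatic. The shape $\Delta=S$ has the required order by Lemma 2.

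In case (a), let $G\in\mathcal B_\eta$ have a peak at $\omega_*\ge0$. For small $\eta$ this peak is near $\omega_0$, where the largest singular value is simple. By Cauchy's estimates, the derivatives of $\|G(j\omega)\|$ and $\|G_0(j\omega)\|$ differ there by $O(\eta)$. Nondegeneracy of the peak gives $\omega_*=\omega_0+O(\eta)$. The leading singular vectors of $G(j\omega_*)$ can therefore be chosen within $O(\eta)$ of $u_0,v_0$, and the singular value gap is bounded below.

Choose a fixed stable all-pass $U$ with $U(j\omega_0)u_0=v_0$. For example, take $U=D_2OD_1$, where $D_1,D_2$ are diagonal with all-pass entries of order at most one. Such entries can have any prescribed phase at $\omega_0>0$ [1, Lemma 2]. Let $D_1$ remove the phases of the entries of $u_0$, let the real orthogonal matrix $O$ map the result to the vector of moduli of $v_0$, and let $D_2$ supply the phases of $v_0$.

Theorem 2 now applies, with a fixed $Q$, to
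$$M=UG/\|G\|_{H_\infty},\qquad\omega_c=\omega_0,\qquad\rho=C\eta+\sqrt\epsilon.$$
The shape $\Delta=SU$ is independent of $G$ and has the stated order and rate. ∎

**Corollary 1.** *Under the assumptions of Theorem 3, its shape at gain $(1+\epsilon)/\|G\|_{H_\infty}$ makes the origin unstable for every exposed system (1) with $G\in\mathcal F$. Conversely, if a shape has order $n$ with $n+1<c\Lambda$, there is a $G\in\mathcal F$ such that every exposed system with this transfer function remains locally exponentially stable for all gains $0\le k\le(1+\epsilon)/\|G\|_{H_\infty}$.*

*Proof.* The loop is well posed because $r$ does not depend directly on $w$. In the first statement its linearization has an eigenvalue with positive real part. In the second, the probability in (9) is less than one, so some test plant has a Hurwitz closed loop at all these gains. Lyapunov's indirect method gives both conclusions. ∎

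## V. ILLUSTRATIVE EXAMPLE

Take the oscillator of [1], now with unknown stiffness and sensor polarity:
$$\dot x_1=x_2,\qquad\dot x_2=-\Omega^2x_1-x_2-x_2^3+w,\qquad r=\pm x_2,\qquad1\le\Omega\le2.$$
Its transfer function $G(s)=\pm s/(s^2+s+\Omega^2)$ has norm one. If the sign is known, the static attack $\pm(1+\epsilon)$ succeeds for every $\Omega$.

Suppose that neither parameter is known. Put $k=1+\epsilon$ and $b=\sqrt{k^2-1}$. Since
$$1/G(j\omega)=\pm\big(1+j(\omega-\Omega^2/\omega)\big),$$
the positive frequencies with $|kG(j\omega)|>1$ form an open interval $I_\Omega$ of length $b$, centered at $\sqrt{\Omega^2+b^2/4}$. These centers fill an interval of length
$$\ell=\sqrt{4+b^2/4}-\sqrt{1+b^2/4}.$$
The least number of points meeting every $I_\Omega$ is therefore $n_\epsilon=\lfloor\ell/b\rfloor+1$.

If a shape of order $n$ destabilizes both polarities, lowering the gain shows that $\operatorname{Re}\Delta(j\omega)$ takes both signs on the closure of $I_\Omega$. It thus has a zero in every $I_\Omega$. Its numerator is a nonzero polynomial of degree at most $n$ in $\omega^2$, so $n\ge n_\epsilon$.

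Conversely, choose $n_\epsilon$ frequencies $\omega_i$ meeting every $I_\Omega$, and let
$$\Delta(s)=\prod_i\frac{(s-\rho)^2+\omega_i^2}{(s+\rho)^2+\omega_i^2}.$$
As $\rho\to0$, we have $\Delta(j\omega_i+\rho z)\to(z-1)/(z+1)$. For $\omega_i\in I_\Omega$, the limiting characteristic equation has the root
$$z=\frac{kG(j\omega_i)+1}{kG(j\omega_i)-1},$$
whose real part is positive. By Rouché's theorem and compactness, one small $\rho$ works for the whole family. Hence
$$n_\epsilon\le N\le2n_\epsilon,\qquad n_\epsilon\sim(2\epsilon)^{-1/2}.$$
At $\epsilon=10^{-4}$, not knowing the polarity raises the required order from zero to between 71 and 142.

## VI. CONCLUSION

For the families studied here, an LTI attacker without an exact model can still work arbitrarily close to the small gain threshold. Uncertainty increases the required order and reduces the guaranteed growth rate by the same factor $\Lambda$, and additional states cannot recover the lost rate. The exponent of $\Lambda$ depends only on the larger of the two signal dimensions.

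The constants have not been optimized, and the bounds of Theorem 1 do not cover nonlinear or time-varying attacks. Plants with degenerate, multiple or zero-frequency peaks are included in Theorem 3(b), but the sharp dependence on $\eta$ near such models is not determined here.

## REFERENCES

[1] G. Glenn and E. J. Reid, "$H_\infty$ minimal destabilizing feedback for vulnerability analysis and attack design of nonlinear systems," arXiv:2603.28891, 2026.

[2] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[3] A. Rai, D. Ward, S. Roy, and S. Warnick, "Vulnerable links and secure architectures in the stabilization of networks of controlled dynamical systems," in *Proc. American Control Conf.*, 2012.

[4] B. Patartics, P. Seiler, and B. Vanek, "Construction of an uncertainty to maximize the gain at multiple frequencies," in *Proc. American Control Conf.*, 2020.

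[5] S. Hara, C.-Y. Kao, S. Z. Khong, T. Iwasaki, and Y. Hori, "Exact instability margin analysis and minimum-norm strong stabilization: Phase change rate maximization," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[6] G. Park, C. Lee, H. Shim, Y. Eun, and K. H. Johansson, "Stealthy adversaries against uncertain cyber-physical systems: Threat of robust zero-dynamics attack," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[7] S. C. Anand, A. M. H. Teixeira, and A. Ahlén, "Risk assessment of stealthy attacks on uncertain control systems," arXiv:2106.07071, 2021.

[8] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, vol. 48, 1988.

[9] M. Heins, "A universal Blaschke product," *Arch. Math.*, vol. 6, 1955.

[10] A. J. Helmicki, C. A. Jacobson, and C. N. Nett, "Control oriented system identification: A worst-case/deterministic approach in $H_\infty$," *IEEE Trans. Autom. Control*, vol. 36, 1991.

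[11] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[12] W. Rudin, *Function Theory in the Unit Ball of $\mathbb C^n$*. Springer, 1980.

[13] E. B. Davies and B. Simon, "Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle," *J. Approx. Theory*, vol. 141, 2006.
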